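# How Many Genomes Are Enough? A Sharp Threshold for Inferring Recent Population Structure from Ancestral Recombination Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Koehler, Moitra, Mossel and Ramnarayan showed that inferring $k$ subpopulations from independent pairwise coalescence times can require a number of samples exponential in $k$. Genetic data also contain many genomes and linkage between sites. We determine, in a basic model, when this extra information removes the barrier.

A population of size $N$ is divided during one recent epoch into $k$ isolated subpopulations of constant size, each contributing ancestry in proportion to its size. We observe exact ancestral recombination graphs of $aN$ genomes, with times and recombination rates fixed as $N$ grows. We prove that there is a critical sampling fraction $a_c\in(0,\infty]$, independent of $k$ and of the sizes. For fixed $k$ and comparable sizes, learning the sizes takes $N^{k-1+o(1)}$ independent chromosomes when $a<a_c$, and *a single chromosome* when $a>a_c$.

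The lower bound holds for the exact coalescent with recombination, so it covers every sequence-based method. It applies near every such history with distinct sizes. The threshold is determined by the blow-up time of an explicit matrix Riccati equation.

## 1 Introduction

### 1.1 Background: limits of coalescent-based inference

Genealogies record the sizes of the populations through which they pass, and much of population genetics tries to read this record. Kim, Mossel, Rácz and Ross [12] quantified how quickly it fades with time. Kim, Koehler, Moitra, Mossel and Ramnarayan [13] found a second obstacle, which affects recent history too. Pairwise coalescence times in a subdivided population follow a mixture of exponentials, and the cost of learning the mixture is exponential in the number of subpopulations.

Both results concern two genomes at independent loci. Methods used in practice draw on more. MSMC [19] and SMC++ [21] use several genomes and the dependence between nearby sites. Newer methods start from an estimated *ancestral recombination graph* (ARG) of a large sample [5]. Lower bounds for independent pairs do not constrain any of them.

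### 1.2 Our setting: many genomes and linked sites

We give the statistician the entire ARG and ask: *does the exponential barrier belong to the problem, or only to pairwise data?*

The answer depends on the number of genomes, and it changes at a single point. Restrict the ARG to the epoch in which the population was divided. Each connected component then lies in one subpopulation. While these components are small, we show that the barrier persists, even with a sample proportional to the population. Once they percolate, it disappears.

### 1.3 Modeling Assumptions

Individuals are haploid and evolve neutrally, and we take the continuous-time coalescent as the model. Time runs into the past. Genealogies are observed exactly, but the subpopulation containing a lineage is never observed.

#### 1.3.1 The Coalescent Model with Recombination

Fix $0\le t_0<t_1$. A *history* is a vector $w=(w_1,\dots,w_k)$ of positive numbers with sum $1$. Outside $[t_0,t_1]$ there is one population of size $N$. During $[t_0,t_1]$ there are $k$ isolated subpopulations, of sizes $N_i=w_iN$. At time $t_0$ each lineage independently enters subpopulation $i$ with probability $w_i$. This is the splitting rule of [13], applied to a $k$-way split.

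We sample $n=\lfloor aN\rfloor$ genomes at $b$ sites. The *type* of a lineage is the set $I\subseteq[b]$ of sites at which it is ancestral to the sample. We treat two models together.

- **Linked model** (Hudson [10]). We start with $n$ lineages of type $[b]$. For each $g\in[b-1]$, a lineage of type $I$ splits at rate $r_g>0$ into $I\cap[1,g]$ and $I\cap[g+1,b]$, provided both sets are nonempty. Any two lineages in a population of size $N'$ coalesce at rate $1/N'$, and their types are united. Put $R=\sum_g r_g$.
- **Unlinked model.** Here $t_0=0$. Each sampled individual enters a subpopulation and contributes $b$ lineages to it, of types $\{1\},\dots,\{b\}$. Only lineages of equal type coalesce, again at rate $1/N'$. The ARG is just the $b$ genealogies of the same individuals.

The process stops when, after time $t_1$, every site has one ancestor. A *replicate* is the record of all its events and their times, and $P_w$ denotes its law. We observe independent replicates, so subpopulations are assigned afresh each time. A replicate represents a chromosome in the linked model and a cohort in the unlinked model.

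We fix $a,b,(r_g),t_0,t_1$ and let $N$ grow. Unless stated otherwise, $b\ge2$, and $C,c$ are positive constants that depend only on the fixed parameters. They may change from line to line.

### 1.4 Our Results

- *(Main Result)* There is a critical sampling fraction $a_c$. For fixed $k$ and comparable sizes, the sample complexity is $N^{k-1+o(1)}$ replicates below $a_c$ and one replicate above it. In the unlinked model $a_c=1/((b-1)t_1)$. (Sections 2.1 and 2.2, with details in Appendix A.)

- Below the threshold, we bound the total variation distance between the laws of entire ARGs, with explicit dependence on $k$. Every history with distinct sizes has hard alternatives arbitrarily close to it. (Section 2.3, with details in Appendix B.)

- Above the threshold, an efficient algorithm recovers $k$ and all the sizes from one replicate, provided each size is at least $N^{3/4}$. In the linked model, if the epoch is long enough, it needs only the genealogies at two sites. (Section 2.4, with details in Appendix C.)

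**Discussion of Results:** Sequences are generated from the ARG by a mutation process that does not depend on $w$. Our lower bound therefore applies to any use of the sequences. It also addresses the question in [13] of whether hard instances might be excluded as unrealistic: in our model they are generic.

There are several restrictions. We treat one structured epoch, and the exponent $k-1$ uses the proportional splitting rule. The constants are not explicit, and the case $a=a_c$ is left open. In the linked model the threshold is sharp for complete ARGs. For marginal genealogies alone we prove that both phases occur, but we do not locate the boundary between them.

### 1.5 Related works

The closest work is [13]. Its hard histories differ from ours, and neither lower bound implies the other. Other information-theoretic limits concern independent genealogies [11, 12, 15] or the frequency spectrum [22]. The effects of larger samples and of subdivision are raised as open problems in [12]. Three lineages [7] or linkage [3] can separate structure from size change. A recent review [8] describes the limits of ARG-based inference as only beginning to be characterized. We know of no earlier lower bound for ARG data that is exponential in the number of subpopulations.

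Graphs of shared ancestry have been clustered empirically to reveal structure [18]. Large samples from the structured coalescent without recombination lead to coagulation equations [2]. Gelation is identified with blow-up of a second moment in [9], for merging rates that are bilinear in conserved quantities. Our lineage counts are not conserved. We use instead the short-time-step method of Spencer and Wormald [20] and the exploration argument of Molloy and Reed [16].

In sparse block models, cycles govern the likelihood ratio to leading order [17], and small components obstruct the recovery of labels [1]. We need the likelihood ratio to arbitrarily high order. We obtain it from the classical Hubbard–Stratonovich transform, an Edgeworth-type expansion, and orthogonal invariant theory.

## 2 Theoretical Discussion

### 2.1 Clusters and the critical sampling fraction

The *founders* are the lineages present at time $t_0$. In the unlinked model they are the sampled individuals, each with its $b$ lineages. At time $t_0$ each founder forms a *cluster*. Recombination keeps both new lineages in their cluster. A coalescence either unites two clusters or closes a *cycle* within one.

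A cluster $S$ with $v_S$ founders and $\ell_S$ cycles thus contains $v_S-1+\ell_S$ coalescences. Clusters can be read from the ARG, and each lies in a single subpopulation. Let $y_S(t)$ count the lineages of $S$ by type, and let $|y_S(t)|$ be their total number.

Set $K_{II'}=1$ if types $I,I'$ may coalesce, and $K_{II'}=0$ otherwise. Given a vector $\mu$ of type densities, assign each event a rate and a jump $\delta$:

- recombination of $I$ at $g$ has rate $r_g\mu_I$ and jump $e_{I\cap[1,g]}+e_{I\cap[g+1,b]}-e_I$;
- coalescence of the ordered pair $(I,I')$ has rate $\frac12K_{II'}\mu_I\mu_{I'}$ and jump $e_{I\cup I'}-e_I-e_{I'}$.

Put $F(\mu)=\sum\text{rate}\cdot\delta$ and $Q(\mu)=\sum\text{rate}\cdot\delta\delta^T$, and let $A(\mu)$ be the Jacobian of $F$. The normalized sums $\sum_Sy_S$ and $\sum_Sy_Sy_S^T$ will follow

$$\mu'=F(\mu),\qquad \Gamma'=\Gamma K\Gamma+A\Gamma+\Gamma A^T+Q. \tag{1}$$

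In the linked model, $\mu(0)=ae_{[b]}$ and $\Gamma(t_0)=\operatorname{diag}\mu(t_0)$. In the unlinked model, $\mu(0)=a\mathbf 1$ and $\Gamma(0)=a\mathbf 1\mathbf 1^T$. The vector $\mu$ stays nonnegative and bounded. Let $[t_0,t_c(a))$ be the maximal interval on which $\Gamma$ exists, and define

$$a_c=\sup\{a:t_c(a)>t_1\}.$$

**Proposition 2.1.** *We have $a_c>0$. If $a<a_c$ then $t_1<t_c(a)$, and if $a>a_c$ then $t_1>t_c(a)$. Moreover:*

1. *In the unlinked model, $a_c=1/((b-1)t_1)$.*
2. *In the linked model, $a_c\to0$ as $t_1\to\infty$, while $a_c=\infty$ if*
$$t_1-t_0<\frac1{3R}\log\Big(1+\frac{3Rt_0}{2Rt_0+2}\Big).$$

So an epoch that is short enough compared with its age is below the threshold at every sampling fraction.

### 2.2 The sharp threshold

Let $\mathcal W_k$ be the set of histories with $k$ entries, all at least $1/(3k)$. An estimator *learns to accuracy $\varepsilon$* if, for every $w\in\mathcal W_k$, with probability at least $2/3$ it returns each of the sorted sizes within a factor $1\pm\varepsilon$. Everything except $w$ is known. Let $L^*$ be the least number of replicates for which such an estimator exists.

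**Theorem 2.2.** *In either model, fix $k\ge2$ and a sufficiently small $\varepsilon>0$. For all large $N$:*

1. *If $a<a_c$, then $N^{k-1}/(\log N)^{C}\le L^*\le CN^{k-1}$, where $C$ may also depend on $k$ and $\varepsilon$.*
2. *If $a>a_c$, then $L^*=1$.*

This follows by combining Corollary 2.4(1), Proposition 2.5 and Theorem 2.6 below.

### 2.3 Information-theoretic lower bounds

Write $\lambda_i=1/w_i$ and $p_j(w)=\sum_i\lambda_i^j$. Thus $p_{-1}=1$ and $p_0=k$.

**Theorem 2.3.** *Let $b\ge1$ and $t_1<t_c(a)$. Let $w,w'$ be histories with $k\ge2$ entries, all at least $1/\kappa$. Suppose that $1\le J\le k-1$ and that $p_j(w)=p_j(w')$ for $1\le j<J$. Then for all $N\ge3$,*

$$\mathrm{TV}(P_w,P_{w'})\le e^{C\kappa}\left(\frac{(\kappa\log N)^C}{N}\right)^{J}.$$

To see where the exponent comes from, note that a cluster with $\ell$ cycles appears with probability of order $N^{1-\ell}p_{\ell-1}(w)$. Counting such clusters first separates the two histories at $\ell=J+1$. However, there are order $N$ clusters, and the absence of coalescences between them also carries information. The main work is to show that this information is no more useful.

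**Corollary 2.4.** *Let $a<a_c$.*

1. *For each $k\ge2$ there are $w,w'\in\mathcal W_k$, with different sorted sizes, such that distinguishing them with probability $2/3$ needs at least $\big(N/(k\log N)^C\big)^{k-1}$ replicates. For $k\ge4$, some sorted size differs by a relative amount of at least $1/(27k)$.*
2. *Every fixed history with $k\ge2$ distinct entries lies on a continuous curve of other histories, each of which needs at least $N^{k-1-o(1)}$ replicates to be distinguished from it.*

**Remark 1.** For $b=1$, equation (1) gives $\Gamma=\mu$, so $t_c=\infty$. With fully independent loci, the lower bound therefore holds at every sampling fraction. The transition requires dependence between sites.

### 2.4 Matching upper bounds

Below the threshold, counting cycles attains the optimal exponent.

**Proposition 2.5.** *For fixed $a$, $k$ and $\varepsilon$, we have $L^*=O(N^{k-1})$.*

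The proof is in Appendix D. Above the threshold we use the following algorithm. Fix a site $x$, call a lineage an *$x$-lineage* if its type contains $x$, and put $t'=t_1-1/\log n$.

> 1. Find the clusters at time $t'$ that have at least $n^{2/3}$ $x$-lineages.
> 2. Group those that lie in the same cluster at time $t_1$. From each group keep one with the most $x$-lineages, breaking ties in a fixed order.
> 3. For each cluster kept, let $M(t)$ count the site-$x$ ancestors at time $t$ of its $x$-lineages. Output
> $$\widehat N=\frac{1}{M(t')-M(t_1)}\int_{t'}^{t_1}\binom{M(t)}2dt.$$

**Theorem 2.6.** *Let $a>a_c$. There is a site $x$, depending only on the fixed parameters, with the following property. For every history with $\min_iN_i\ge N^{3/4}$, with probability $1-N^{-\omega(1)}$ the algorithm outputs exactly one number $\widehat N_i$ for each subpopulation, and*

$$\big|\widehat N_i/N_i-1\big|\le(\log N)^C/\sqrt{N_i}.$$

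Here $k$ is unknown and may grow with $N$.

In the linked model the ARG includes events that leave no trace in any site's genealogy. The easy phase exists without them.

**Theorem 2.7.** *In the linked model, for every $a>0$ there is a finite $T$, depending on $a,t_0,(r_g)$, such that for $t_1>T$ the guarantee of Theorem 2.6 can be achieved from the genealogies at sites $1$ and $b$ alone.*

## 3 Indistinguishability in Simple Examples

**Example 1.** Take $w=(\frac12,\frac12)$ and $w'=(\frac9{10},\frac1{10})$. Theorem 2.3 applies with $J=1$. Below the threshold, even this large difference needs at least $N^{1-o(1)}$ replicates to detect.

**Example 2.** Take $w=(\frac12,\frac14,\frac14)$ and $w'=(\frac25,\frac25,\frac15)$. Both have $p_1=10$. Distinguishing them takes $N^{2+o(1)}$ replicates below the threshold, and one above it.

## A Analysis of the Cluster Process

### A.1 Clusters before the critical time

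We use the standard fluid limit estimate, which follows from Gronwall's inequality and an exponential martingale bound [4].

**Fact A.1.** *Let $z'=f(z)$ on $[0,T]$, where $f$ is a polynomial vector field on $\mathbb R^d$. Given $\epsilon,C_0>0$, there are $\delta,c>0$ with the following property. Let $Z$ be a function of a Markov chain, with $|Z(0)-z(0)|\le\delta$. Suppose that until a stopping time $\sigma$ it jumps at rate at most $C_0N$, by steps of size at most $\theta/N$ with $\theta\ge1$, and has drift within $\delta$ of $f(Z)$. Then*

$$\Pr\Big(\sup_{t\le T\wedge\sigma}|Z(t)-z(t)|>\epsilon\Big)\le2d\,e^{-cN/\theta^2}.$$

Summing over the clusters in subpopulation $i$ at time $t$, put

$$\mu^{(i)}(t)=\frac1{N_i}\sum_Sy_S,\qquad\Gamma^{(i)}(t)=\frac1{N_i}\sum_Sy_Sy_S^T.$$

**Lemma A.2.** *Fix $\epsilon>0$ and $T\in[t_0,t_1]$ with $T<t_c$. There is $C$, depending also on $\epsilon$ and $T$, such that the following holds whenever $\Lambda\ge\max(2,\log N)$ and $N_i\ge\Lambda^C$. With probability at least $1-e^{-\Lambda}$, throughout $[t_0,T]$ every cluster in subpopulation $i$ has at most $\Lambda^C$ founders, and $(\mu^{(i)},\Gamma^{(i)})$ is within $\epsilon$ of $(\mu,\Gamma)$.*

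*Proof.* Apply Fact A.1 to the type counts on $[0,t_0]$, and then a Chernoff bound to the assignment at $t_0$. The initial values of $(\mu^{(i)},\Gamma^{(i)})$ are within any fixed tolerance of their limits, except with probability $Ce^{-cN_i}$. On this event the subpopulation has $O(N_i)$ lineages at all times, so events occur in it at rate $O(N_i)$.

*The drift.* A recombination with jump $\delta$ in a cluster with vector $y$ changes $\sum y_Sy_S^T$ by $y\delta^T+\delta y^T+\delta\delta^T$. A coalescence between distinct clusters with vectors $y,\tilde y$ changes it by

$$y\tilde y^T+\tilde yy^T+(y+\tilde y)\delta^T+\delta(y+\tilde y)^T+\delta\delta^T.$$

Multiply by the rates and sum, using the last formula for all ordered pairs of clusters, including equal ones. This gives exactly the right side of (1).

Let $\sigma$ be the first time that a cluster has more than $V$ founders, where $V$ is chosen below. Before $\sigma$ we have $|y_S|\le bV$. The error due to equal clusters is then $O(N_i^{-2}\sum|y_S|^4)=O(V^3/N_i)$, and jumps have size $O(V^2/N_i)$. If $V^3/N_i$ is small, Fact A.1 gives the claimed approximation up to $T\wedge\sigma$, except with probability $Ce^{-cN_i/V^4}$. In particular, $\sum|y_S|^2\le BN_i$ until then, for a constant $B$ independent of $V$.

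*One short step.* Put $h=1/(4b^2B)$. Suppose that at time $t$ we have $\sum|y_S|^2\le BN_i$ and all clusters have at most $v$ founders. Place a token on each site of each lineage, and let it follow that site's ancestry. Cluster $S$ receives $u_S\le b\min(v,|y_S|)$ tokens.

Every later lineage carries a token. Call its first token, in a fixed order, its leader. We can generate the coalescences from independent clocks of rate $1/N_i$ on pairs of tokens. A ring is used only if the two tokens lead lineages that may coalesce.

Join two clusters if any clock between their tokens rises during $[t,t+h]$. Each cluster at time $t+h$ lies in a component of this graph. The number of tokens in the component of $S$ is dominated by the total weight $W_S$ of a branching process in which $S$ has weight $u_S$ and has $\mathrm{Poisson}(hu_Su_{S'}/N_i)$ children of each kind $S'$.

Let $\theta=1/(2bv)$. Induction on the number of generations gives $\mathbb Ee^{\theta W_S}\le e^{2\theta u_S}$, because

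$$\sum_{S'}\frac{hu_Su_{S'}}{N_i}\big(e^{2\theta u_{S'}}-1\big)\le\frac{4\theta hu_S}{N_i}\sum_{S'}u_{S'}^2\le\theta u_S.$$

Hence $\Pr(W_S\ge10b\Lambda v)\le e^{1-5\Lambda}$. Except with probability $CNe^{-5\Lambda}$, all clusters at time $t+h$ therefore have at most $10b\Lambda v^2$ founders.

*Conclusion.* Cover $[t_0,T]$ by $q=O(1)$ steps of length at most $h$. Set $V_0=1$, $V_{j+1}=10b\Lambda V_j^2$ and $V=V_q\le\Lambda^C$. Outside the exceptional events above, induction over the steps gives $\sigma>T$. If $N_i$ exceeds a sufficiently large power of $\Lambda$, those events have total probability at most $e^{-\Lambda}$. ∎

### A.2 Proof of Proposition 2.1

Put $\nu(t)=a/(1+at/2)$. In the unlinked model, $\mu=\nu\mathbf 1$, $K=\mathrm{Id}$, $A=-\nu\,\mathrm{Id}$ and $Q=\frac12\nu^2\mathrm{Id}$. Thus $H=\Gamma-\nu\,\mathrm{Id}$ satisfies $H'=H^2$. The largest eigenvalue of $H(0)$ is $a(b-1)$, so $t_c=1/(a(b-1))$. This proves all claims for that model.

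Now consider the linked model. Lemma A.2 applied to $w=(1)$, for which $t_1$ plays no role, shows that $\Gamma$ has nonnegative entries. Hence $\Gamma$ exists as long as $\gamma=\mathbf 1^T\Gamma\mathbf 1$ stays bounded. Let $m=\mathbf 1^T\mu$, and let $r(I)\le R$ be the total recombination rate of type $I$. Equation (1) gives

$$m'=\sum_Ir(I)\mu_I-\frac{m^2}2,\qquad(\gamma-m)'=(\gamma-m)^2+2\sum_Ir(I)(\Gamma\mathbf 1)_I,$$

with $\gamma(t_0)=m(t_0)$.

Since $\mu_{[b]}'\ge-(R+m)\mu_{[b]}$, we have $\mu_{[b]}(t_0)>0$. So $\gamma-m$ becomes positive immediately, and the quadratic term forces $t_c(a)<\infty$. In the other direction, $\gamma'\le\gamma^2+3R\gamma$, so

$$t_c-t_0\ge\frac1{3R}\log\Big(1+\frac{3R}{m(t_0)}\Big).$$

From $m'\le Rm-m^2/2$ we get $m(t_0)\le\min(ae^{Rt_0},\,2R+2/t_0)$. This proves $a_c>0$ and the condition for $a_c=\infty$.

The ARG of a subsample is contained in that of the sample, and this containment can only increase $\sum|y_S|^2$. By Lemma A.2, $\gamma$ is nondecreasing in $a$ wherever it is defined. Hence $t_c(a)$ is nonincreasing. It follows that $t_c(a)>t_1$ for $a<a_c$, and that $a_c\to0$ as $t_1\to\infty$.

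It remains to exclude $t_c(a)=t_1$ for some $a>a_c$. This would force $t_c=t_1$ on all of $(a_c,a]$. Solve the linear system

$$X'=-A^TX-KY,\qquad Y'=QX+AY,\qquad X(t_0)=\mathrm{Id},\quad Y(t_0)=\Gamma(t_0).$$

Then $\Gamma=YX^{-1}$, and $t_c$ is the first zero of $\det X$. The function $a\mapsto\det X(t_1)$ is analytic on $(0,\infty)$ and nonzero for small $a$. It cannot vanish on an interval. ∎

## B Information-Theoretic Lower Bounds

We work under the hypotheses of Theorem 2.3, so $J<k\le\kappa$. Put $\Lambda=2\kappa\log N$. We may assume that $N$ exceeds any fixed power of $\Lambda$, since otherwise the theorem is trivial for large $C$. Let $P_*$ be the law of a replicate for the undivided population $w=(1)$.

### B.1 The likelihood ratio as a Gaussian average

Fix an ARG, and let $S$ range over its clusters at time $t_1$. The assignment of founders to subpopulations must be constant on each cluster, say equal to $i(S)$. Such an assignment has probability $\prod_Sw_{i(S)}^{v_S}$. Relative to $P_*$, each of the $v_S-1+\ell_S$ coalescences in $S$ contributes a factor $\lambda_{i(S)}$. Recombination rates, and all rates outside the epoch, do not depend on $w$. Therefore

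$$Z_w:=\frac{dP_w}{dP_*}=\sum_{i(\cdot)}\prod_Sw_{i(S)}\lambda_{i(S)}^{\ell_S}\cdot\exp\Big(-\frac1N\int_{t_0}^{t_1}\sum_{\{L,L'\}}\big(\lambda_{i(L)}\mathbf 1_{i(L)=i(L')}-1\big)dt\Big). \tag{2}$$

The inner sum runs over pairs of lineages whose types may coalesce.

Let $\eta_i$ be the projection of $e_i/\sqrt{w_i}$ orthogonally to $(\sqrt{w_1},\dots,\sqrt{w_k})$, viewed as a vector in $\mathbb R^{k-1}$. Then

$$\langle\eta_i,\eta_j\rangle=\lambda_i\mathbf 1_{i=j}-1,\qquad\sum_iw_i\eta_i=0,\qquad\sum_iw_i\eta_i\eta_i^T=\mathrm{Id}. \tag{3}$$

The relation "may coalesce" is an equivalence relation on types, with one class in the linked model and $b$ classes in the unlinked model. Let $f_S(t,\xi)$ count the lineages of class $\xi$ at time $t$ that belong to the final cluster $S$. The exponent in (2) equals

$$-\frac1{2N}\int\sum_\xi\Big\|\sum_Sf_S(t,\xi)\eta_{i(S)}\Big\|^2dt+\sum_Sh_S(\lambda_{i(S)}-1),\qquad h_S:=\frac1{2N}\int\sum_\xi f_S(t,\xi)\,dt.$$

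There are never more than $bn$ lineages, so $\sum_Sh_S\le C$.

Take independent standard Brownian motions $W_\xi$ in $\mathbb R^{k-1}$, and put $\varphi_S=N^{-1/2}\sum_\xi\int f_S(t,\xi)\,dW_\xi(t)$. For complex $s$, define

$$\chi_S(s)=\sum_iw_i\lambda_i^{\ell_S}\exp\big(\sqrt{-1}\,s\langle\varphi_S,\eta_i\rangle+s^2h_S(\lambda_i-1)\big).$$

The formula for a Gaussian characteristic function now gives

$$Z_w=\mathbb E_\varphi\prod_S\chi_S(1). \tag{4}$$

The law of $\varphi=(\varphi_S)$ is the same for $w$ and $w'$. It is also invariant under applying one orthogonal map to all the $\varphi_S$.

### B.2 Typical graphs

Define the total number of cycles and the *excess* by

$$\ell=\sum_S\ell_S,\qquad z=\sum_S(\ell_S-1)_+.$$

Let $\mathcal G$ be the event that, at every time in $[t_0,t_1]$, the current clusters have at most $V=\Lambda^C$ founders each and satisfy $\sum|y_S|^2\le BN$. By Lemma A.2, the constants can be chosen so that $\mathcal G$ fails with probability at most $ke^{-\Lambda}\le N^{-J}$ under both $P_w$ and $P_{w'}$.

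**Lemma B.1.** *We have $P_w(\mathcal G,\ z\ge J)\le(\Lambda^C/N)^J$, and likewise for $w'$. For $0\le j<J$,*

$$\mathbb E_*\big[(2\kappa)^\ell;\ \mathcal G,\ z=j\big]\le e^{C\kappa}(\Lambda^C/N)^j.$$

*Proof.* Let $\bar\lambda=\kappa$ under $P_w$ or $P_{w'}$, and $\bar\lambda=1$ under $P_*$. We distinguish two disjoint kinds of coalescence.

The first kind occurs inside a cluster with no cycle. Until $\mathcal G$ fails, its total rate is at most $\bar\lambda B$. The second kind involves two lineages whose clusters, equal or not, already contain cycles. Each event of the second kind raises $z$ by one, and no other event changes $z$.

Generate the two kinds by thinning independent Poisson measures. On $\mathcal G$, the number of events of the first kind is at most a Poisson variable $\Pi$ of mean $\bar\lambda B(t_1-t_0)$. At most $\Pi$ clusters contain cycles at any time, so $\ell\le\Pi+z$. Also on $\mathcal G$, the excess $z$ is at most a variable that, given $\Pi$, is Poisson with mean $\bar\lambda(t_1-t_0)(bV\Pi)^2/N$. Hence

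$$\Pr(\mathcal G,\ z\ge j\mid\Pi)\le(\Lambda^C\Pi^2/N)^j.$$

A Poisson variable of mean $\rho$ satisfies $\mathbb E[\theta^\Pi\Pi^{2j}]\le e^{(\theta-1)\rho}(\theta\rho+2j)^{2j}$. Use $\theta=1$ for the first claim and $\theta=2\kappa$ for the second, recalling that $j\le\kappa\le\Lambda$. ∎

### B.3 Expanding the likelihood ratio

Fix an ARG in $\mathcal G$ with $z<J$. Each $h_S$ is $O(V/N)$, and each coordinate of $\varphi_S$ has variance $O(V^2/N)$. Choose $\beta=\Lambda^{C_1}/\sqrt N$ with $C_1$ large. Then $\kappa h_S\le\beta^2$ for all $S$, and by Gaussian tail bounds the event

$$\mathcal F=\{\|\varphi_S\|\le\beta/\sqrt\kappa\ \text{ for all }S\}$$

fails with probability at most $N^{-J}$. Put $\varrho=1/(10N\beta^3)$. We may assume $\varrho\ge2$, and we have $\varrho\beta\le1/10$ and $\varrho^{-2}\le\Lambda^C/N$.

On $\mathcal F$, define

$$\Psi(s)=\exp\Big(s^{-2}\sum_{\ell_S=0}\log\chi_S(s)\Big)\prod_{\ell_S\ge1}\chi_S(s).$$

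Thus $\Psi(1)$ is the product in (4).

**Lemma B.2.** *On $\mathcal F$, the function $\Psi(s)=\sum_{m\ge0}\Psi_ms^m$ is holomorphic for $|s|\le\varrho$. Moreover,*

$$\Big|Z_w-\sum_{m<2(J-z)}\mathbb E_\varphi[\Psi_m;\mathcal F]\Big|\le e^{C\kappa}(2\kappa)^\ell(\Lambda^C/N)^{J-z}.$$

*Proof.* Since $\|\eta_i\|\le\sqrt\kappa$, every exponent in $\chi_S(s)$ has modulus at most $|s|\beta+|s|^2\beta^2\le0.11$. If $\ell_S\ge1$, this gives $|\chi_S(s)|\le(2\kappa)^{\ell_S}$. If $\ell_S=0$, it gives $|\chi_S(s)-1|<1/2$, and by (3),

$$\log\chi_S(s)=s^2\Big((k-1)h_S-\tfrac12\|\varphi_S\|^2\Big)+O(|s|^3\beta^3).$$

So $\Psi$ is holomorphic. There are $O(N)$ clusters, and $N\varrho\beta^3=1/10$. Hence $|\Psi(s)|\le e^{C\kappa}(2\kappa)^\ell$ on the disc.

By Cauchy's estimates, the terms with $m\ge2(J-z)$ contribute at most $2e^{C\kappa}(2\kappa)^\ell\varrho^{-2(J-z)}$ at $s=1$. Finally, $|\prod_S\chi_S(1)|\le e^{C\kappa}\kappa^\ell$ for every $\varphi$. So $\mathcal F^c$ contributes at most $e^{C\kappa}\kappa^\ell N^{-J}$ to (4). ∎

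### B.4 The retained terms agree

**Lemma B.3.** *If $m+2z<2J$, then $\mathbb E_\varphi[\Psi_m;\mathcal F]$ is the same for $w$ and $w'$.*

*Proof.* For integers $q,d\ge0$ with $d+2q\ge2$, call

$$M_{S,q,d}=\sum_iw_i\lambda_i^q\langle\varphi_S,\eta_i\rangle^d$$

a *moment of weight $d+2q-2$*. The two omitted cases equal $1$ and $0$. Say that an expression has *weight at most $m$* if it is a polynomial in the moments, with coefficients common to $w$ and $w'$, in which the weights in each monomial sum to at most $m$.

Expanding the exponential shows that the coefficient of $s^m$ in $\chi_S$ has weight at most $m+2\ell_S-2$, whenever this number is nonnegative. In the remaining cases, $\ell_S=0$ and $m\in\{0,1\}$, the coefficients are $1$ and $0$. For $\ell_S=0$, the coefficient of $s^{m+2}$ in $\log\chi_S$ therefore has weight at most $m$. It follows that $\Psi_m$ is the product of an expression of weight at most $m+2z$ and

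$$\Phi=\exp\sum_{\ell_S=0}\Big((k-1)h_S-\tfrac12\|\varphi_S\|^2\Big).$$

It thus suffices to compare $\mathbb E_\varphi[\Phi\prod_vM_{S_v,q_v,d_v};\mathcal F]$ for a monomial of total weight less than $2J$. This expectation is the inner product of the two tensors

$$\mathbb E_\varphi\Big[\Phi\bigotimes_v\varphi_{S_v}^{\otimes d_v};\mathcal F\Big]\qquad\text{and}\qquad\bigotimes_v\sum_iw_i\lambda_i^{q_v}\eta_i^{\otimes d_v}.$$

The first is common to $w$ and $w'$, and is invariant under $O(k-1)$. The first fundamental theorem of invariant theory [6] states that every such tensor is a linear combination of products of Kronecker deltas, one product for each perfect matching of its indices.

Each matching defines a multigraph, with loops allowed, in which vertex $v$ has degree $d_v$. Let $E$ be its edge set. By (3), its inner product with the second tensor is

$$\sum_{(i_v)}\prod_vw_{i_v}\lambda_{i_v}^{q_v}\prod_{uv\in E}\big(\lambda_{i_u}\mathbf 1_{i_u=i_v}-1\big)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\prod_Up_{j(U)}(w).$$

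Here $U$ ranges over the components of the spanning subgraph with edge set $E'$, and

$$j(U)=|E'(U)|+\sum_{v\in U}(q_v-1).$$

Since $|U|-1\le|E'(U)|\le\frac12\sum_{v\in U}d_v$, and all weights are nonnegative,

$$-1\le j(U)\le\tfrac12\sum_{v\in U}(d_v+2q_v-2)<J.$$

All these power sums agree for $w$ and $w'$. ∎

*Proof of Theorem 2.3.* By Lemmas B.2 and B.3, on $\mathcal G\cap\{z=j\}$ with $j<J$ we have

$$|Z_w-Z_{w'}|\le2e^{C\kappa}(2\kappa)^\ell(\Lambda^C/N)^{J-j}.$$

By Lemma B.1, each such $j$ contributes at most $e^{C\kappa}(\Lambda^C/N)^J$ to $\mathbb E_*|Z_w-Z_{w'}|$. The remaining event is $\mathcal G^c\cup\{z\ge J\}$. It contributes at most the sum of its probabilities under $P_w$ and $P_{w'}$, which is at most $4(\Lambda^C/N)^J$. Summing and enlarging $C$ proves the theorem. ∎

### B.5 Hard pairs: proof of Corollary 2.4

Let $f$ be a polynomial of degree $k$ with positive roots $\lambda_1,\dots,\lambda_k$. The condition $\sum1/\lambda_i=1$ is equivalent to $f(0)+f'(0)=0$. Replacing $f(y)$ by $f(y)+u(y-1)$ preserves this condition. It also preserves the coefficients of $y^k,\dots,y^2$, and hence $p_1,\dots,p_{k-2}$ by Newton's identities.

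Whenever the new roots are positive, Theorem 2.3 therefore applies with $J=k-1$. Distinguishing two laws from $L$ replicates with probability $2/3$ requires $L\cdot\mathrm{TV}\ge1/3$. Distinct positive roots remain so for small $u$, which proves part 2.

For part 1 we use the Chebyshev polynomial $T_k$, as in [13]. Let $y_1,\dots,y_k$ be its roots, and put $\zeta=\sum_i1/(2+y_i)\in[k/2,k]$. Take

$$f(y)=T_k(y/\zeta-2),\qquad\tilde f(y)=f(y)-\frac{y-1}{3\zeta}.$$

The reciprocals of the roots of $f$ sum to $1$. On $[\zeta,3\zeta]$ the subtracted term lies in $[0,1)$. So each polynomial has one root between any two consecutive points at which $f=\pm1$. All roots are at most $3k$, so both histories lie in $\mathcal W_k$. Theorem 2.3 with $\kappa=3k$ gives the bound on $L$.

For $k\ge4$, write $y=\zeta(2+\cos\theta)$. Choose corresponding roots $\lambda,\tilde\lambda$ whose angles lie in one arc $[j\pi/k,(j+1)\pi/k]\subseteq[\pi/4,3\pi/4]$. The value of $\cos k\theta$ is $0$ at the first root and at least $(\zeta-1)/(3\zeta)\ge1/6$ at the second. The angles thus differ by at least $1/(6k)$. Hence $|\lambda-\tilde\lambda|\ge\zeta/(9k)$ and $|\lambda/\tilde\lambda-1|\ge1/(27k)$. ∎

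## C Recovery from a Single Replicate

Throughout this appendix $N_i\ge N^{3/4}$. We write *w.o.p.* for "with probability $1-N^{-\omega(1)}$". Union bounds over polynomially many such events are taken without comment.

### C.1 Preliminary lemmas

**Lemma C.1.** *W.o.p. the following hold for all sites $x$, subpopulations $i$ and times $t\in[t_0,t_1]$. There are $(\nu(t)+o(1))N_i$ $x$-lineages in subpopulation $i$, where $\nu(t)=a/(1+at/2)$. Any $M$ of them have at least $M/\log^2N$ distinct site-$x$ ancestors at time $t_1$.*

*Proof.* The $x$-lineages form a Kingman coalescent, so Fact A.1 gives the first claim. Condition on their numbers $M_0,M_1$ at times $t_0,t_1$. The family sizes, in random order, form a uniform composition of $M_0$ into $M_1$ parts [14]. Each exceeds $q$ with probability at most $(1-\frac{M_1-1}{M_0-1})^q$. Take $q=\lfloor\log^2N\rfloor$. ∎

For a partition $\mathcal A$ of $[M]$, put $\alpha(\mathcal A)=M^{-1}\sum_{D\in\mathcal A}|D|(|D|-1)$. The *join* of two partitions is their finest common coarsening.

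**Lemma C.2.** *Let $\mathcal A,\mathcal B$ be partitions of $[M]$ with blocks of size at most $V$ and $\alpha(\mathcal A)\alpha(\mathcal B)\ge2$. Let $\pi$ be a uniform permutation. With probability at least $1-Me^{-cM/V^8}$, the join of $\mathcal A$ and $\pi\mathcal B$ has a block of size at least $cM/V^4$. Here $c$ is absolute.*

*Proof.* View each block as a vertex with one half-edge per element. Then $\pi$ matches the two sides uniformly, and blocks of the join are the edge sets of components. Call an unmatched half-edge *active* if it belongs to a visited $\mathcal A$-vertex.

In each step take an active half-edge, first visiting a new $\mathcal A$-vertex if none is active. Reveal its partner. Then reveal the partners of all other half-edges at that $\mathcal B$-vertex, and visit the vertices reached.

Run $T=\lfloor M/(6V^4)\rfloor$ steps. These match at most $TV$ edges, and the visited $\mathcal A$-vertices have at most $TV^2$ half-edges. Given the past, the expected number of other half-edges at the $\mathcal B$-vertex is thus at least $\alpha(\mathcal B)-TV^2/M$. Each of them changes the active count by at least $\alpha(\mathcal A)-2TV^3/M$ in conditional expectation.

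Both values of $\alpha$ lie in $[2/V,V]$, so these two bounds are positive and their product is at least $3/2$. The active count therefore has drift at least $1/2$ and increments $O(V^2)$. By Azuma's inequality it stays positive from step $T/2$ to step $T$, except with probability $Me^{-cM/V^8}$. Those steps explore a single component. ∎

### C.2 Proof of Theorem 2.6

*Each subpopulation has a large cluster.* By Proposition 2.1, $h=(t_1-t_c)/2$ is positive. Let $\mathbf 1_x$ indicate the types containing $x$. Every lineage carries some site, so $|y_S|^2\le b\sum_x(\mathbf 1_x^Ty_S)^2$. Hence $\mathbf 1^T\Gamma\mathbf 1\le b\sum_x\mathbf 1_x^T\Gamma\mathbf 1_x$. For any constant $D$ we can thus choose $u<t_c$ and a site $x$ with $\mathbf 1_x^T\Gamma(u)\mathbf 1_x\ge D$.

Consider the $M$ $x$-lineages of subpopulation $i$ at time $u$, and let $\mathcal A$ be their partition into clusters. Apply Lemma A.2 with $\Lambda=\log^2N$. W.o.p. its blocks have size at most $\log^CN$, and $\alpha(\mathcal A)\ge D/(2a)-1$.

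Partition the same lineages by their site-$x$ ancestors at time $t_2=u+h<t_1$. Given the history up to $u$ and its own block sizes, this partition is uniformly permuted. By Lemma C.1 it w.o.p. has at most $(1-c_0)M$ blocks, where $c_0>0$ does not depend on $u$. Cutting each block into pairs and at most one singleton gives a refinement $\mathcal B$ with $\alpha(\mathcal B)\ge c_0$.

For $D$ large, Lemma C.2 applies. A block of the join lies in one cluster at time $t_2$. Together with Lemma C.1, this shows that w.o.p.:

> $(\ast)$ Each subpopulation $i$ has a cluster with at least $N_i/\log^CN$ $x$-lineages at every time in $[t_2,t_1]$.

For large $N$ we have $t'>t_2$, so step 1 finds a cluster in every subpopulation.

*The groups are the subpopulations.* Clusters from different subpopulations never unite. Consider two clusters found in step 1 that lie in the same subpopulation. Unless the conclusion of Lemma C.1 fails, each keeps at least $n^{2/3}/\log^2N$ $x$-lineages. They therefore unite at rate at least $n^{4/3}/(N\log^4N)$. Since $t_1-t'=1/\log n$, they w.o.p. do so by time $t_1$.

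*Accuracy.* It follows that w.o.p. the cluster kept from subpopulation $i$ is the one with the most $x$-lineages at time $t'$. That cluster is determined by the process up to $t'$, so its $M(t)$ is the block count of a Kingman coalescent. Hence $M(t')-M(t_1)=\Pi(\Theta)$, where $\Pi$ is a unit Poisson process and

$$\Theta=\frac1{N_i}\int_{t'}^{t_1}\binom{M(t)}2dt.$$

By $(\ast)$ and Lemma C.1, w.o.p. $N_i/\log^CN\le\Theta\le N^2$. Also, w.o.p. $|\Pi(\theta)-\theta|\le\sqrt\theta\log^2N$ for all $\theta\in[1,N^2]$. The output is $N_i\Theta/\Pi(\Theta)$, which has the stated accuracy. ∎

### C.3 Proof of Theorem 2.7

Restrict the genealogies at sites $1$ and $b$ to $(t_0,t]$, and identify coalescence nodes that occur at the same time. Call the components *visible clusters*. Almost surely, simultaneous nodes are the same event of the ARG, so each visible cluster lies in one subpopulation.

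Run the algorithm on visible clusters with $x=1$. The last two parts of the preceding proof use only coalescences at site $x$. It therefore suffices to prove $(\ast)$ for visible clusters.

A *twin* is a pair of lineages of types $\{1\}$ and $\{2,\dots,b\}$ that arose as follows. Two founders of type $[b]$ coalesced, the resulting lineage recombined at $g=1$, and no other event has touched these lineages since $t_0$. Let $u_1,u_2,u_3$ be the limiting densities of untouched founders of type $[b]$, lineages at the intermediate stage, and twins. Apply Fact A.1 to these counts together with the type counts. With $m=\mathbf 1^T\mu$, the limit satisfies

$$u_1'=-(R+m)u_1,\qquad u_2'=\tfrac12u_1^2-(R+m)u_2,\qquad u_3'=r_1u_2-(R-r_1+2m)u_3.$$

Since $u_1(t_0)=\mu_{[b]}(t_0)>0$, we have $c_1:=u_3(t_0+1)>0$. Set $T=t_2=t_0+1+20/c_1$, and suppose $t_1>T$. W.o.p. subpopulation $i$ has $M=(c_1+o(1))N_i$ twins at time $t_0+1$.

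Partition these twins in two ways at time $t_2$: by the site-$1$ ancestor of the first member, and by the site-$b$ ancestor of the second. All second members have the same type. Permuting them therefore preserves the joint law, so the second partition is uniformly permuted relative to the first.

Since $\nu(t_2)\le c_1/10$, each partition w.o.p. has at most $M/8$ blocks. Cut every block into triples and at most two singletons. Both refinements have $\alpha\ge3/2$, so Lemma C.2 gives a block of the join containing at least $cM$ twins.

The coalescence that created a twin is a node of both genealogies. This block thus lies in one visible cluster, and Lemma C.1 gives $(\ast)$. ∎

## D Estimation by Counting Cycles

*Proof of Proposition 2.5.* Constants here may depend on $k$, and all estimates are uniform over $\mathcal W_k$. For $2\le j\le k$, let $Y_j$ count the clusters at time $t_1$ with $j+1$ founders and $2j$ coalescences. These clusters have $j$ cycles.

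Fix $j+1$ founders and a possible record $\omega$ of such a cluster, with lineage counts $y_\omega(t)$. Its probability density is

$$\sum_iw_i^{j+1}(\lambda_i/N)^{2j}\,\rho(\omega)\,s_i(\omega).$$

Here $\rho(\omega)$ collects the recombination factors and does not depend on $w$ or $N$. The factor $s_i(\omega)\le1$ is the probability that its lineages undergo no other coalescence.

Apply Fact A.1 to the type counts in subpopulation $i$, run without the chosen founders. It shows that

$$s_i(\omega)\to\exp\Big(-\int_{t_0}^{t_1}y_\omega(t)^TK\mu(t)\,dt\Big)$$

in probability, and the limit does not depend on $i$. A record has boundedly many events. The number of choices of founders with given types, divided by $N^{j+1}$, is bounded and converges in probability. Dominated convergence gives

$$\mathbb E_wY_j=(\theta_j+o(1))\,N^{1-j}\,p_{j-1}(w),$$

where $\theta_j$ does not depend on $w$.

The constant $\theta_j$ is positive. In the unlinked model, let the founders coalesce completely at two sites. In the linked model, let founders of type $[b]$ all recombine at $g=1$, and then let the pieces on each side coalesce completely.

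Bounding the survival factors by $1$ for two disjoint sets of founders gives $\mathbb E_wY_j(Y_j-1)=O(N^{2-2j})$. Hence $\operatorname{Var}_wY_j=O(N^{1-j})$. By Chebyshev's inequality, averages over $O(N^{k-1})$ replicates estimate $p_1,\dots,p_{k-1}$ to any fixed accuracy with probability at least $2/3$.

These power sums determine the elementary symmetric functions $e_1,\dots,e_{k-1}$ of the $\lambda_i$. The condition $\sum1/\lambda_i=1$ gives $e_k=e_{k-1}$. So $w\mapsto(p_1,\dots,p_{k-1})$ is continuous and injective on the compact set of sorted histories in $\mathcal W_k$, and its inverse is uniformly continuous. Returning the history whose power sums best fit the estimates therefore learns to accuracy $\varepsilon$. ∎
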